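\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\Jt}{\tilde J}
\newcommand{\cl}{\operatorname{cl}}

\title{A Generalized Bellman Equation for Non-Separable Costs, with Sharp Error
Bounds and a Converse to the Principle of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jones and Peet characterized the solutions of Multi-Stage Optimization Problems
(MSOP's) whose cost is a backward composition of strictly monotonic maps. We
remove the separability assumption. To any cost we attach a defect $\Delta$, which
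measures how strongly the past can reverse the ranking of two continuations. Under
a mild regularity condition, the cost is within $\Delta$ of a composition of
monotonic maps of the transitions. This yields a scalar Generalized Bellman's
Equation, on the original state space, that determines the optimality gap of every
trajectory to within $2\Delta$ and whose minimizing inputs lose at most $2\Delta$.
The approximation and loss bounds are sharp for every horizon. For $\Delta=0$ we
obtain necessary and sufficient conditions without strict monotonicity. We also
disprove the conjecture of Jones and Peet on the Principle of Optimality, prove a
corrected version, and extend the loss bound to recursions that store $k$
continuations per state.
\end{abstract}

\section{Introduction}

Many planning and control tasks take the form of a Multi-Stage Optimization Problem
(MSOP):
\begin{equation}\label{MSOP}
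\begin{aligned}
J^*:=\inf\ & J(u(0),\dots,u(T-1),x(0),\dots,x(T))\\
& x(0)=x_0,\quad x(t+1)=f(x(t),u(t),t),\quad u(t)\in\Gamma_{x(t),t}.
\end{aligned}
\end{equation}
The data are 1) a cost $J$, 2) dynamics $f$, 3) state spaces $X_t\subset\R^n$,
4) sets $\Gamma_{x,t}\subset U\subset\R^m$ of permitted inputs, and 5) a horizon
$T$. Dynamic Programming (DP) \cite{bellman} treats additive costs. Jones and Peet
\cite{JP} treat Monotonically Backward Separable (MBS) costs,
\[
J=\phi_0(x(0),u(0),\phi_1(x(1),u(1),\dots\phi_T(x(T))\dots)),
\]
where each $\phi_t$ is non-decreasing in its last argument. Their main theorem
assumes that these maps are bounded, semi-continuous and strictly increasing, and
that no $\Gamma_{x,t}$ is empty. It states that a trajectory is optimal exactly
when each input attains the infimum in a Generalized Bellman's Equation (GBE).

That theorem needs an exact factorization of $J$ to be supplied. In this paper we
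start from $J$ alone. Let $\delta_t$ be the largest margin by which two histories
ending in the same state at time $t$ can rank two continuations in opposite ways,
and let $\Delta=\sum_t\delta_t$. In Theorem~\ref{thm:main} we construct a scalar GBE
whose solution $V$ and stage residuals $r_t\ge0$ satisfy
\[
|V(x_0,0)-J^*|\le\Delta,\qquad
\Big|J(\mathbf u,\mathbf x)-J^*-\sum_{t=0}^{T-1}r_t\Big|\le2\Delta
\]
for all dynamics and all feasible trajectories. The theorem covers every uniformly
continuous cost with $\Delta<\infty$. Its constants do not depend on the dimensions,
on the number of inputs or on the range of $J$. The central step is that $J$ lies
within $\Delta$ of a composition of monotonic maps, which are allowed to read the
next state $f(x,u,t)$. This is best possible for every horizon
(Prop.~\ref{prop:sharp}). The main theorem of \cite{JP} is recovered in
Corollary~\ref{cor:JP}.

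Jones and Peet also conjectured that MBS costs are the only ones obeying the
Principle of Optimality for all dynamics. In Section~\ref{sec:PO} we show that this
is false as stated and prove a corrected form. In Section~\ref{sec:k} we bound the
loss of recursions that store $k$ continuations per state, in terms of a higher
defect. In Section~\ref{sec:app} we return to the two applications of \cite{JP},
neither of which has strictly increasing maps.

Monotonicity as a basis for DP goes back to Mitten \cite{mitten} and Denardo
\cite{denardo}; see also \cite{bertsekas} and the recent synthesis \cite{rosas}.
Several exact representation theorems are known. Karp and Held \cite{KH} and Smith
\cite{smith} characterize the discrete problems that can be written as dynamic
programs. Closest to our work, G\'erard, De Lara and Chancelier
\cite[Prop.~3.6]{GDC} show that a cost which is exactly time consistent with a given
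tail criterion is a monotone function of that criterion. Haskell \cite{haskell}
derives recursive representations and minimal augmented states from exact axioms.
The case $\Delta=0$ of our theorem belongs to this line. Our work differs in that no
tail criterion is given and consistency is allowed to fail.

When monotonicity fails, one may augment the state \cite{JP2} or retain several
partial solutions \cite{CMM}. We quantify what is lost when the state is left alone
and the number of partial solutions is capped. Stability theorems of a similar kind
are known for other axioms of decision theory \cite{CE}, but we know of none for
backward separability. Our results are structural, and we do not claim that the
constructions are computationally efficient for a general $J$.

\section{Multi-Stage Optimization Problems With General Cost Functions}

In this section we define the defects of a cost and derive optimality conditions
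from them. We write $\Rb=[-\infty,\infty]$, with $\inf\emptyset=\infty$ and
$\sup\emptyset=-\infty$. Inequalities, infima and suprema of functions are pointwise.

\begin{defn}
Fix $T\ge1$ and sets of \textbf{transitions} $E_t\subset X_t\times U\times X_{t+1}$
for $0\le t<T$. A \textbf{trajectory} is a sequence $(x(0),u(0),\dots,x(T))$ with
$(x(t),u(t),x(t+1))\in E_t$ for all $t$. A \textbf{cost} is a real function $J$ on
trajectories. A \textbf{system} is a pair $(f,\Gamma)$ such that
\[
e_t(x,u):=(x,u,f(x,u,t))\in E_t\quad\text{for all }x\in X_t,\ u\in\Gamma_{x,t}.
\]
The sets $\Gamma_{x,t}$ may be empty, and the system is \textbf{finite} if they are
all finite. A sequence is \textbf{feasible} if it uses only these transitions.
\end{defn}

Our constructions depend on $J$ and $\{E_t\}$ but not on the system. The
\emph{full model}, $E_t=X_t\times U\times X_{t+1}$, treats all dynamics at once. To
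study a single system, one may take $E_t$ to be its own set of transitions, which
can only reduce the defects defined below.

A \emph{head} at $(x,t)$ is a sequence $(x(0),u(0),\dots,x(t))$ with $x(t)=x$. A
\emph{tail} at $(x,t)$ is a sequence $(x(t),u(t),\dots,x(T))$ with $x(t)=x$. In both
cases the transitions must lie in the sets $E_s$. We denote the sets of heads and
tails by $H_{x,t}$ and $A_{x,t}$, and concatenation by juxtaposition.

\begin{defn}
\textbf{Representation maps} are functions $\phi_T:X_T\to\Rb$ and
$\phi_t:E_t\times\Rb\to\Rb$, $0\le t<T$, with $\phi_t(e,\cdot)$ non-decreasing. They
define functions on tails by
\[
\Jt_T=\phi_T,\qquad \Jt_t(ea)=\phi_t(e,\Jt_{t+1}(a)).
\]
They have \textbf{accuracy} $\eta\in[0,\infty)$ if $|\Jt_0-J|\le\eta$ on all
trajectories. They are \textbf{natural} if
\begin{equation}\label{natural}
\phi_t(e,\inf Z)=\inf_{z\in Z}\phi_t(e,z)\quad\text{for all }e\in E_t,\ Z\subset\Rb.
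\end{equation}
\end{defn}

Eqn.~\eqref{natural} says that $\phi_t(e,\cdot)$ is right-continuous and sends
$\infty$ to $\infty$. The ``naturally'' MBS costs of \cite{JP} have natural maps of
accuracy $0$. Indeed, their maps are non-decreasing and right-continuous on a subset
$I\subset\R$, and any such map $\phi$ has the natural extension
$z\mapsto\inf_{z'>z}\sup\{\phi(w):w\in I,\ w\le z'\}$.

\begin{defn}\label{def:defect}
The \textbf{defect} of $J$ at time $t$ is the least $\delta_t\in[0,\infty]$ such that
\[
\min\{J(hb)-J(ha),\ J(ga)-J(gb)\}\le\delta_t
\]
for all $x\in X_t$, $g,h\in H_{x,t}$ and $a,b\in A_{x,t}$. More generally, for
$k\ge1$, let $\delta^{(k)}_t$ be the least element of $[0,\infty]$ such that
\[
\min_{i\ne j}\{J(h_ia_j)-J(h_ia_i)\}\le\delta_t^{(k)}
\]
for all $x\in X_t$, $h_0,\dots,h_k\in H_{x,t}$ and $a_0,\dots,a_k\in A_{x,t}$. We put
$\Delta=\sum_t\delta_t$ and $\Delta^{(k)}=\sum_t\delta^{(k)}_t$.
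\end{defn}

Thus $\delta_t=\delta_t^{(1)}\ge\delta_t^{(2)}\ge\cdots$. All defects vanish at
$t=0$, where there is one head, and at $t=T$, where there is one tail. We first note
that defects obstruct separability.

\begin{lem}\label{lem:easy}
If $J$ has representation maps of accuracy $\eta$, then $\delta_t\le2\eta$ for all $t$.
\end{lem}
\begin{proof}
Let $a,b\in A_{x,t}$ and, by symmetry, suppose $\Jt_t(a)\le\Jt_t(b)$. For every head
$g$, monotonicity gives $\Jt_0(ga)\le\Jt_0(gb)$. Hence $J(ga)-J(gb)\le2\eta$.
\end{proof}

The converse requires a countability condition (see Example~\ref{ex:lex}).

\begin{defn}
The cost $J$ is \textbf{regular} if each $H_{x,t}$ has a countable dense subset for
the pseudometric $\rho(g,h)=\sup_{a\in A_{x,t}}|\arctan J(ga)-\arctan J(ha)|$, where
$\rho=0$ if there are no tails.
\end{defn}

Since subsets of Euclidean spaces are separable, every uniformly continuous cost is
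regular. So is every cost for which the sets $A_{x,t}$ are finite, as happens for a
single system with finitely many inputs.

\subsection{Encoding Almost Ordered Functions By A Single Number}

A tail $a$ affects the cost through its \emph{profile} $p_a:h\mapsto J(ha)$, whereas
a Bellman equation passes back only one number. The next lemma compresses profiles
into numbers. The code is a weighted score, adapted from Landau's proof that a
tournament has a vertex reaching all others in two steps \cite{landau}. Summable
weights on countably many tests are a standard device of utility theory.

\begin{lem}\label{lem:code}
Let $\delta\in[0,\infty)$, let $H\neq\emptyset$, and let $P$ be a family of functions
$H\to\Rb$ closed under arbitrary infima and suprema, including the empty ones.
Suppose that
\begin{enumerate}
\item[(a)] any $p,q\in P$ satisfy $p\le q+\delta$ or $q\le p+\delta$;
\item[(b)] there is a nonempty countable $H'\subset H$ such that, for $p,q\in P$, the
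inequality $q\le p+2\delta$ holds on $H$ whenever it holds on $H'$.
\end{enumerate}
Then there are non-decreasing maps $s:P\to\Rb$ and $d:\Rb\to P$ such that
\begin{align}
&p\le d(s(p))\le p+2\delta&&\text{for all }p\in P,\label{c1}\\
&s(\inf C)=\inf_{p\in C}s(p)&&\text{for all totally ordered }C\subset P,\label{c2}\\
&d(\inf Z)=\inf_{z\in Z}d(z)&&\text{for all }Z\subset\Rb.\label{c3}
\end{align}
\end{lem}
\begin{proof}
For $h\in H'$ and $r\in\mathbb Q$ let $c_{h,r}=\inf\{p\in P:p(h)\ge r\}$. Then
$c_{h,r}\in P$ and $c_{h,r}(h)\ge r$. List these functions as $c_1,c_2,\dots$ and
define
\[
N(p)=\{i:c_i\not\le p+\delta\},\qquad
s(p)=-\ln\sum_{i\in N(p)}2^{-i},\qquad
d(z)=\sup\{q\in P:s(q)\le z\},
\]
with $-\ln0=\infty$. Both $s$ and $d$ are non-decreasing.

\textbf{Proof of Eqn.~\eqref{c1}:} The lower bound is immediate. For the upper bound
it suffices to show that $q\not\le p+2\delta$ implies $s(q)>s(p)$.

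Let $i\in N(q)$. Then $q\le c_i+\delta$ by (a), so $c_i\le p+\delta$ would give
$q\le p+2\delta$. Hence $N(q)\subset N(p)$. By (b) there are $h\in H'$ and
$r\in\mathbb Q$ with $q(h)>r>p(h)+2\delta$. Then $c_{h,r}\le q$, while
$c_{h,r}(h)>p(h)+\delta$. The index of $c_{h,r}$ therefore lies in
$N(p)\setminus N(q)$, and $s(q)>s(p)$.

\textbf{Proof of Eqn.~\eqref{c2}:} We have $N(\inf C)=\bigcup_{p\in C}N(p)$. These
sets are nested, so the sum of $2^{-i}$ over their union is the supremum of the
individual sums. If $C$ is empty, both sides of Eqn.~\eqref{c2} are $\infty$.

\textbf{Proof of Eqn.~\eqref{c3}:} Monotonicity gives ``$\le$''. Fix $h\in H$ and a
real $r<\inf_{z\in Z}d(z)(h)$. For each $z\in Z$ choose $q_z\in P$ with $s(q_z)\le z$
and $q_z(h)>r$. Then $q=\inf_zq_z$ lies in $P$ and satisfies $s(q)\le\inf Z$ and
$q(h)\ge r$. Thus $d(\inf Z)(h)\ge r$, which gives ``$\ge$''.
\end{proof}

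\subsection{Main Result: A Bellman Equation Without Separability}

We now apply Lemma~\ref{lem:code} at every stage. An arbitrary perturbation of the
cost at one stage could enlarge the defects at the others, and the errors would then
compound. We avoid this by rounding only within the lattice generated by the true
profiles.

\begin{prop}[Approximation]\label{prop:approx}
If $J$ is regular and $\Delta<\infty$, then $J$ has natural representation maps of
accuracy $\Delta$.
\end{prop}
\begin{proof}
A state without heads lies on no trajectory, and we let the maps equal $\infty$
there. For every other $(x,t)$ with $t\ge1$, let $P_{x,t}$ be the smallest family of
functions $H_{x,t}\to\Rb$ that contains the profiles $p_a$, $a\in A_{x,t}$, and is
closed under arbitrary infima and suprema.

\textbf{Part 1: Lemma~\ref{lem:code} applies to $P_{x,t}$ with $\delta=\delta_t$.}
Call $p$ and $q$ comparable if $p\le q+\delta_t$ or $q\le p+\delta_t$. If every $p_i$
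is comparable with $q$, then so is $\inf_ip_i$, because either some
$p_i\le q+\delta_t$ or else $q\le p_i+\delta_t$ for all $i$. The same holds for
$\sup_ip_i$ by symmetry. Any two profiles are comparable by Defn.~\ref{def:defect}.
By minimality of $P_{x,t}$, each profile is comparable with all of $P_{x,t}$. By
minimality again, any two members of $P_{x,t}$ are comparable. This is (a).

The bound $|\arctan p(g)-\arctan p(h)|\le\rho(g,h)$ holds for profiles and is
preserved by infima and suprema. So every $p\in P_{x,t}$ is a $\rho$-continuous map
into $\Rb$. The set $\{(\alpha,\beta):\alpha\le\beta+2\delta_t\}$ is closed in
$\Rb^2$, so (b) holds for any countable dense set of heads. Let $s_{x,t}$ and
$d_{x,t}$ be the maps given by the lemma.

\textbf{Part 2: The maps.} For $e=(x,u,y)\in E_t$ with $t\ge1$, put
$(R_ep)(h)=p(he)$. The operator $R_e$ commutes with infima and suprema, and
$R_ep_a=p_{ea}$. Hence it maps $P_{y,t+1}$ into $P_{x,t}$. Define
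\begin{align*}
\phi_T(x)&=s_{x,T}(p_{(x)}),\\
\phi_t(e,z)&=s_{x,t}\big(R_e\,d_{y,t+1}(z)\big)\qquad\text{for }1\le t<T,\\
\phi_0(e,z)&=d_{y,1}(z)(e)-\Delta,
\end{align*}
where in the last line $e$ is viewed as a head at $(y,1)$. For any $Z\subset\Rb$ the
family $\{R_ed_{y,t+1}(z):z\in Z\}$ is totally ordered. Eqns.~\eqref{c2} and
\eqref{c3} therefore show that these maps are natural.

\textbf{Part 3: Accuracy.} We claim that, for $t\ge1$ and $a\in A_{x,t}$,
\begin{equation}\label{ind}
p_a\le d_{x,t}(\Jt_t(a))\le p_a+2\sum_{i\ge t}\delta_i .
\end{equation}
For $t=T$ this is Eqn.~\eqref{c1}. Assume it at time $t+1$, write $a=ea'$, and put
$q=R_ed_{y,t+1}(\Jt_{t+1}(a'))$. Then $q\in P_{x,t}$,
$p_a\le q\le p_a+2\sum_{i>t}\delta_i$, and $\Jt_t(a)=s_{x,t}(q)$. Applying
Eqn.~\eqref{c1} to $q$ proves the claim. Finally, evaluating Eqn.~\eqref{ind} for
$t=1$ at a head $e\in E_0$ gives $J\le\Jt_0+\Delta\le J+2\Delta$.
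\end{proof}

Given representation maps and a system, the GBE is the recursion
\begin{equation}\label{GBE}
\begin{aligned}
V(x,T)&=\phi_T(x),\qquad V(x,t)=\inf_{u\in\Gamma_{x,t}}Q_t(x,u),\\
Q_t(x,u)&:=\phi_t\big(e_t(x,u),V(f(x,u,t),t+1)\big).
\end{aligned}
\end{equation}
Since $e_t(x,u)$ is a function of $(x,u)$, this has the same form as the equation in
\cite{JP}. A feasible trajectory is \emph{greedy} if $Q_t(x(t),u(t))=V(x(t),t)$ for
all $t<T$. Along any feasible trajectory we define $\Phi_0(z)=z$,
$\Phi_{t+1}(z)=\Phi_t(\phi_t(e_t(x(t),u(t)),z))$, and the \emph{residuals}
\[
r_t=\Phi_t\big(Q_t(x(t),u(t))\big)-\inf_{u\in\Gamma_{x(t),t}}\Phi_t\big(Q_t(x(t),u)\big).
\]
The next step is the usual telescoping argument of DP.

\begin{prop}[Verification]\label{prop:ver}
Suppose $J$ has natural maps of accuracy $\eta$. Consider any system and any $x_0$
for which $J^*$ is finite. Then $|V(x_0,0)-J^*|\le\eta$. Along every feasible
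trajectory from $x_0$ the residuals are finite and non-negative, and
$|J(\mathbf u,\mathbf x)-J^*-\sum_tr_t|\le2\eta$. The residuals of a greedy
trajectory vanish.
\end{prop}
\begin{proof}
Backward induction using Eqn.~\eqref{natural} gives
\begin{equation}\label{value}
V(x,t)=\inf\{\Jt_t(a):a\in A_{x,t}\text{ feasible}\}.
\end{equation}
Hence $|V(x_0,0)-J^*|\le\eta$. Put $W_t=\Phi_t(V(x(t),t))$. As $\Phi_t$ commutes with
infima, $W_t=\inf_u\Phi_t(Q_t(x(t),u))$, while $W_{t+1}=\Phi_t(Q_t(x(t),u(t)))$. So
$W_t$ is non-decreasing in $t$, and constant if the trajectory is greedy. Its end
values $W_0=V(x_0,0)$ and $W_T=\Jt_0(\mathbf u,\mathbf x)$ are finite. Thus
$r_t=W_{t+1}-W_t$ and $\sum_tr_t=\Jt_0(\mathbf u,\mathbf x)-V(x_0,0)$, which is within
$2\eta$ of $J(\mathbf u,\mathbf x)-J^*$.
\end{proof}

\begin{thm}[Necessary and sufficient conditions]\label{thm:main}
Let $J$ be a regular cost with $\Delta<\infty$. There are natural representation maps
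of accuracy $\Delta$, independent of the system, with the following property. For
every system, every $x_0$ with $J^*$ finite, and every feasible trajectory from $x_0$,
\[
|V(x_0,0)-J^*|\le\Delta,\qquad
\Big|J(\mathbf u,\mathbf x)-J^*-\sum_{t=0}^{T-1}r_t\Big|\le2\Delta .
\]
In particular:
\begin{enumerate}
\item A greedy trajectory costs at most $J^*+2\Delta$.
\item A solution of MSOP~\eqref{MSOP} satisfies $\sum_tr_t\le2\Delta$.
\item If $\Delta=0$, a feasible trajectory solves MSOP~\eqref{MSOP} if and only if
\begin{equation}\label{iff}
u(t)\in\arg\min_{u\in\Gamma_{x(t),t}}\Phi_t\big(Q_t(x(t),u)\big)
\quad\text{for all }t\in\{0,\dots,T-1\}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Apply Prop.~\ref{prop:ver} to the maps of Prop.~\ref{prop:approx}. Eqn.~\eqref{iff}
says that every residual is zero.
\end{proof}

The next corollary contains the main theorem of \cite{JP}. It needs neither
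regularity, nor bounded maps, nor nonempty sets $\Gamma_{x,t}$.

\begin{cor}\label{cor:JP}
Suppose $J$ has natural maps of accuracy $0$ and $J^*$ is finite. A feasible
trajectory from $x_0$ is optimal if and only if Eqn.~\eqref{iff} holds. If each
$\phi_t(e,\cdot)$ is strictly increasing on the range of $\Jt_{t+1}$, the trajectory
is optimal if and only if it is greedy.
\end{cor}
\begin{proof}
Prop.~\ref{prop:ver} gives the first statement and the optimality of greedy
trajectories. Assume strict monotonicity, and let $a_t$ be the tails of an optimal
trajectory. If $V(x(t),t)<\Jt_t(a_t)$, Eqn.~\eqref{value} gives a feasible tail with
smaller $\Jt_t$, and substituting it strictly lowers $J$. Hence
$V(x(t),t)=\Jt_t(a_t)$ for all $t$, and so $Q_t(x(t),u(t))=\Jt_t(a_t)=V(x(t),t)$.
\end{proof}

\subsection{Examples: Sharpness Of The Constants And Hypotheses}

We show that the loss $2\Delta$ cannot be reduced by any deterministic backward
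recursion, even one that stores many continuations per state.

\begin{defn}
A \textbf{$K$-tail recursion} for $J$ assigns to each finite system the sets
$S_{x,T}=\{(x)\}$ and, for $t<T$, sets
\[
S_{x,t}\subset C_{x,t}:=\{e_t(x,u)\,a:\ u\in\Gamma_{x,t},\ a\in S_{f(x,u,t),t+1}\},
\qquad|S_{x,t}|\le K.
\]
The set $S_{x,t}$ may depend on $J$ in any way, but on the system only through its
transitions at times $t,\dots,T-1$. For $x_0$ with $J^*$ finite, the \textbf{loss} is
$\inf_{a\in S_{x_0,0}}J(a)-J^*$.
\end{defn}

Choosing greedy inputs in a GBE, with maps fixed in advance and a fixed rule for
ties, is a $1$-tail recursion. We use the following result of Erd\H{o}s \cite{erdos}.
\begin{quote}
(E) If $N>K$ and $\binom NK(1-2^{-K})^{N-K}<1$, there is a tournament on $N$ vertices
in which every set $S$ of at most $K$ vertices has a vertex $v\notin S$ with $v\to w$
for all $w\in S$.
\end{quote}

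\begin{prop}[Sharpness]\label{prop:sharp}
For all $T\ge2$ and $K\ge1$ there is a cost on a finite model with $\Delta=T-1$ such
that no representation maps have accuracy less than $\Delta$, and every $K$-tail
recursion has loss at least $2\Delta$ on some system.
\end{prop}
\begin{proof}
Take a tournament $W$ as in (E). Let $c(v,w)$ be $0$ if $v=w$, $1$ if $w\to v$, and
$2$ if $v\to w$. In the full model with $X_t=\{0\}$ and $U=W\times W$, write
$u(t)=(v(t),w(t))$ and set
\[
J=\sum_{t=1}^{T-1}c(v(t-1),w(t)).
\]
If $w\to w'$, then $c(v,w)-c(v,w')\in[-2,1]$ for every $v$. So for fixed tails $a,b$
the integers $J(ha)-J(hb)$ lie in an interval of length $3$. They cannot include both
a value $\ge2$ and a value $\le-2$. Hence $\delta_t\le1$ and $\Delta\le T-1$.

Given a recursion, we choose $\Gamma_{0,t}=\{v(t)\}\times W$ backwards in time, with
$v(T-1)$ arbitrary. Once the system is fixed from time $t$ on, so is $S_{0,t}$. Choose
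$v(t-1)$ so that $v(t-1)\to w(t)$ for every member of $S_{0,t}$. Every member of
$S_{0,0}$ then costs $2(T-1)$, whereas the choice $w(t)=v(t-1)$ costs $0$.

Now suppose some maps have accuracy $\eta$. Keeping a minimizer of $\Jt_t$ in each
nonempty $C_{x,t}$ is a $1$-tail recursion. It minimizes $\Jt_0$ by monotonicity, so
its loss is at most $2\eta$. Thus $\eta\ge T-1$. By Prop.~\ref{prop:approx} this also
forces $\Delta=T-1$.
\end{proof}

\begin{ex}[Regularity cannot be omitted]\label{ex:lex}
We use the classical lexicographic order \cite{debreu} on $U=[0,1]^2$. Let $T=2$ and
$X_t=\{0\}$. Let $J=1$ if $u(1)\ge_{\rm lex}u(0)$, and $J=0$ otherwise. Then
$\Delta=0$, but no maps have accuracy less than $1/2$.
\end{ex}
\begin{proof}
The cost is non-decreasing in $u(1)$ for every head, so $\Delta=0$. Suppose such maps
exist. For $a<_{\rm lex}b$, the head $u(0)=b$ forces $\Jt_1(a)<\Jt_1(b)$. The
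intervals $(\Jt_1(\sigma,0),\Jt_1(\sigma,1))$, $\sigma\in[0,1]$, are then nonempty,
disjoint and uncountably many, which is impossible.
\end{proof}

\section{The Principle Of Optimality: A Characterization Of Backward Separability}
\label{sec:PO}

In this section we use the full model with
$\Gamma_{x,t}=\{u\in U:f(x,u,t)\in X_{t+1}\}$, as in \cite{JP}. Let $J_0=J$, and let
$J_t$ be a real function on the tails at time $t$.

\begin{defn}
The family $\{J_t\}$ satisfies the \textbf{Principle of Optimality} if, for every
$(f,x_0)$ for which MSOP~\eqref{MSOP} has a unique solution and every $t<T$, the tail
of that solution minimizes $J_t$ among the feasible tails at $(x(t),t)$. The principle
is \textbf{strict} if this tail is always the only minimizer.
\end{defn}

The conjecture in \cite[Sec.~3]{JP} is that the principle holds if and only if the
costs are MBS. It fails for two separate reasons.

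\begin{lem}
Let $T=2$ and $X_t=U=[0,1]$. Each of the following families satisfies the Principle
of Optimality, although $J_0$ is not MBS:
\[
\text{(i) }J_t=\sum_{i=t}^{T-1}(x(i+1)-x(i))^2,\qquad
\text{(ii) }J_0=(u(1)-u(0))^2,\quad J_1=J_2=0.
\]
\end{lem}
\begin{proof}
Family (i) is additive over transitions, so it satisfies the strict principle. Let $a$
and $b$ be tails at time $1$ whose states are all $0$ and all $1$ respectively. Then
$a$ is strictly cheaper after $x(0)=0$, and $b$ is strictly cheaper after $x(0)=1$.
No map $\phi_0(x(0),u(0),z)$ that is non-decreasing in $z$ can produce both rankings.
Family (ii) satisfies the principle trivially. It has $\delta_1\ge1$, so
Lemma~\ref{lem:easy} rules out maps of accuracy $0$.
\end{proof}

So the maps must be allowed to read the next state, and uninformative tail costs must
be excluded. For continuous costs on compact sets without isolated points, these two
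corrections suffice. We first show that every defect is realized by some dynamics.

\begin{lem}\label{lem:real}
In the full model, let $U$ and the $X_t$ be compact without isolated points, and let
$J$ be continuous. Suppose $0\le\gamma<\delta_t^{(k)}$. Then there are heads
$h_0,\dots,h_k$ and distinct tails $a_0,\dots,a_k$ at some $(x,t)$, and finite systems
$\Sigma_0,\dots,\Sigma_k$ that agree from time $t$ on, such that the feasible
trajectories of $\Sigma_i$ are exactly $h_ia_0,\dots,h_ia_k$, and
\[
J(h_ia_j)>J(h_ia_i)+\gamma\quad\text{for all }j\ne i.
\]
\end{lem}
\begin{proof}
Necessarily $0<t<T$. Defn.~\ref{def:defect} provides heads and tails satisfying the
inequalities, and these survive small perturbations of the tails that fix $x(t)=x$.
As there are no isolated points, we may assume that the tails have pairwise distinct
inputs at time $t$ and pairwise distinct states at each later time. Let the dynamics
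of $\Sigma_i$ follow the transitions of $h_i,a_0,\dots,a_k$, and send every other
state--input pair to a fixed point outside all the state spaces. This is well defined.
Since the tails never meet again, it creates no other feasible trajectories.
\end{proof}

\begin{thm}[Corrected conjecture]
Let $U$ and the $X_t$ be compact without isolated points, and let $J$ be continuous.
The following are equivalent.
\begin{enumerate}
\item Some family $\{J_t\}$ with $J_0=J$ satisfies the strict Principle of Optimality.
\item $\Delta=0$.
\item $J$ has natural representation maps of accuracy $0$.
\end{enumerate}
\end{thm}
\begin{proof}
$(1)\Rightarrow(2)$. If $\delta_t>0$, apply Lemma~\ref{lem:real} with $k=1$ and
$\gamma=0$. The two systems have the unique solutions $h_0a_0$ and $h_1a_1$, and they
share the same tail problem at $(x,t)$. Both $a_0$ and $a_1$ would be its only
minimizer, a contradiction.

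$(2)\Rightarrow(3)$. The cost is uniformly continuous, hence regular, and
Prop.~\ref{prop:approx} applies.

$(3)\Rightarrow(1)$. We use the exchange argument of \cite{JP}. Put $J_t=\arctan\Jt_t$
for $t\ge1$, and let $ha$ be the unique solution. If a feasible tail $b\ne a$ had
$J_t(b)\le J_t(a)$, then $J(hb)\le J(ha)$, contradicting uniqueness.
\end{proof}

\section{Comparison With Recursions That Store Several Tails}\label{sec:k}

By Prop.~\ref{prop:sharp}, storing more tails cannot improve a bound expressed through
$\Delta$. We now show that it allows $\Delta$ to be replaced by the smaller defect
$\Delta^{(k)}$. Put
\[
M_k=(2k-1)\lceil\log_24k\rceil,\qquad
n_k=\lceil2\log_2(2M_k)\ln M_k\rceil,\qquad
L_k=\min\{k+1,\ n_k+2\}.
\]
Thus $M_k=O(k\log k)$ and $L_k=O(\log^2k)$.

The next lemma is an analogue, for domination by sets, of the two-step domination
theorems of Landau \cite{landau} and Chv\'atal and Lov\'asz \cite{CL}. Its proof uses
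the leave-one-out sampling argument of \cite{GW}. It also rounds a minimax lottery,
an idea used in committee selection \cite{JMW}.

\begin{lem}\label{lem:cover}
Let $A$ be finite, and let $\cl:2^A\to2^A$ preserve inclusions and satisfy
$S\subset\cl(S)$. Call $S$ independent if $a\notin\cl(S\setminus\{a\})$ for all
$a\in S$. Suppose every independent set has at most $k$ elements, where $k\ge1$. Then,
with powers denoting iterates,
\begin{enumerate}
\item[(a)] $\cl^{k+1}(S)=A$ for some $S$ with $|S|\le k$;
\item[(b)] $\cl^{2}(S)=A$ for some $S$ with $|S|\le M_k$;
\item[(c)] $\cl^{n_k+2}(S)=A$ for some $S$ with $|S|\le k$.
\end{enumerate}
\end{lem}
\begin{proof}
\textbf{Part (a).} We use induction starting from $k=0$, where no singleton is
independent and so $\cl(\emptyset)=A$. For $k\ge1$, choose $S$ with $|S|\le k$ so that
$B=\cl^k(S)$ is as large as possible. Suppose some $v\in A$ is not in $\cl(B)$. For
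$Y\subset B$ put $\cl_v(Y)=\cl(Y\cup\{v\})\cap B$. If $Y$ is independent for $\cl_v$,
then $Y\cup\{v\}$ is independent for $\cl$, so $|Y|\le k-1$. By induction,
$\cl_v^k(Y)=B$ for some $Y$ with $|Y|\le k-1$. Then
$\cl^k(Y\cup\{v\})\supset B\cup\{v\}$, contradicting the choice of $S$.

\textbf{Part (b).} Draw $2k$ points independently from a probability measure $\mu$ on
$A$. Those draws that lie outside $\cl$ of the other draws are distinct and form an
independent set, so there are at most $k$ of them. By symmetry, the last draw lies in
$\cl$ of the others with probability at least $1/2$. Hence
\begin{equation}\label{half}
\text{for every $\mu$ there is $Y$ with $|Y|\le2k-1$ and $\mu(\cl(Y))\ge1/2$.}
\end{equation}
By the minimax theorem there is a distribution $\pi$ on sets $Y$ of size at most
$2k-1$ such that $\pi\{Y:a\in\cl(Y)\}\ge1/2$ for every $a$. Let $S$ be the union of
$\lceil\log_24k\rceil$ independent draws from $\pi$. Each point lies outside $\cl(S)$
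with probability at most $1/(4k)$. So some outcome $S$ satisfies
\[
\pi\{Y:Y\not\subset\cl(S)\}\le\frac{2k-1}{4k}<\frac12.
\]
For every $a$ there is then a set $Y\subset\cl(S)$ with $a\in\cl(Y)$.

\textbf{Part (c).} Put $\lambda=\log_2(2M_k)$, and let $B\subset A$ satisfy
$k<|B|\le M_k$. We claim there is $R\subset B$ with
\begin{equation}\label{shrink}
R\subset\cl(B\setminus R),\qquad|R|\ge(|B|-k)/(2\lambda).
\end{equation}
For $D\subset B$ define
\[
\kappa(D)=D\cup\{a\in B:a\notin\cl(B\setminus(D\cup\{a\}))\}.
\]
This operator preserves inclusions. A set $R$ is independent for $\kappa$ exactly when
$R\subset\cl(B\setminus R)$. Let $\alpha$ be the largest size of such a set. We have
$\alpha\ge1$, because $B$ is not independent for $\cl$.

Apply Eqn.~\eqref{half} repeatedly to $\kappa$, with $\alpha$ in place of $k$ and with
$\mu$ uniform on the points not yet covered. After at most $\lambda$ rounds we obtain
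$D$ with $\kappa(D)=B$ and $|D|\le2\alpha\lambda$. By the definition of $\kappa$, the
set $B\setminus D$ is independent for $\cl$. Thus $|B|-k\le2\alpha\lambda$, which
proves Eqn.~\eqref{shrink}.

Start with the set from Part (b), and replace $B$ by $B\setminus R$ as long as $|B|>k$.
Each replacement costs one more application of $\cl$ and multiplies $|B|-k$ by at most
$e^{-1/(2\lambda)}$. Since $(M_k-k)e^{-n_k/(2\lambda)}<1$, at most $n_k$ replacements
occur.
\end{proof}

\begin{thm}\label{thm:k}
Let $J$ be any cost and let $k\ge1$.
\begin{enumerate}
\item Some $M_k$-tail recursion has loss at most $2\Delta^{(k)}$ on every finite
system. The factor $2$ cannot be lowered, even if $M_k$ is replaced by a larger number.
\item Some $k$-tail recursion has loss at most $L_k\Delta^{(k)}$ on every finite
system. For large $k$, the factor $L_k$ cannot be replaced by one less than
$\frac12\log_2k$.
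\item For a model and cost as in Lemma~\ref{lem:real}, every $k$-tail recursion has
worst-case loss at least $\max_t\delta_t^{(k)}$. Hence a lossless $k$-tail recursion
exists if and only if $\Delta^{(k)}=0$.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Upper bounds.} We may assume $\Delta^{(k)}<\infty$. For $S\subset C_{x,t}$, let
$\cl(S)$ consist of those $a\in C_{x,t}$ such that for every $h\in H_{x,t}$ some
$b\in S$ has $J(hb)\le J(ha)+\delta_t^{(k)}$. An independent set of size $k+1$ would
contradict Defn.~\ref{def:defect}, and subsets of independent sets are independent.
Lemma~\ref{lem:cover} therefore gives $S_{x,t}$ of the required size with
$\cl^L(S_{x,t})=C_{x,t}$, where $L=2$ or $L=L_k$. We select it by a fixed rule
depending only on $x$, $t$ and $C_{x,t}$.

We claim that for every head $h$ and feasible tail $a$ at $(x,t)$, some $b\in S_{x,t}$
satisfies
\[
J(hb)\le J(ha)+L\sum_{i\ge t}\delta_i^{(k)}.
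\]
This is clear for $t=T$. For $a=ea'$, apply the claim at time $t+1$ to the head $he$
and the tail $a'$, obtaining $b'$. Then $eb'\in\cl^L(S_{x,t})$, so passing to a member
of $S_{x,t}$ costs at most a further $L\delta_t^{(k)}$. The case $t=0$ gives both upper
bounds.

\textbf{Lower bound in 1.} This follows from Prop.~\ref{prop:sharp}, since
$\Delta^{(k)}\le\Delta$.

\textbf{Lower bound in 2.} Let $j=\lceil\frac12\log_2k\rceil$ and $N=k+j$. For large
$k$,
\[
\binom N{j-1}(1-2^{1-j})^{k+1}\le N^je^{-\sqrt k}<1,
\]
so (E) gives a tournament $W$ on $N$ vertices for $K=j-1$. Let $\cl(S)$ consist of $S$
and the vertex of $W\setminus S$, if there is one, that beats all other vertices of
$W\setminus S$. This operator preserves inclusions and adds at most one vertex. By (E),
applied to $W\setminus Y$, every set $Y$ of $k+1$ vertices contains some
$a\in\cl(Y\setminus\{a\})$.

Take $T=2$ and $X_t=\{0\}$. Let the inputs at time $0$ label the $k$-subsets
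$S\subset W$, and let those at time $1$ label the vertices. Put
\[
J(S,a)=-\min\big\{j,\ \inf\{i\ge0:a\in\cl^i(S)\}\big\}.
\]
If $a\in\cl(Y\setminus\{a\})$, then $\min_{b\in Y\setminus\{a\}}J(S,b)\le J(S,a)+1$
for every $S$. Hence $\Delta^{(k)}\le1$. Let $\Gamma_{0,1}=W$. Given a $k$-tail
recursion, let $\Gamma_{0,0}=\{S\}$, where $S$ contains the vertices retained at time
$1$. The retained trajectories cost $0$. But $|\cl^{j-1}(S)|<N$, so $J^*=-j$.

\textbf{Statement 3.} Let $0\le\gamma<\delta_t^{(k)}$. The systems of
Lemma~\ref{lem:real} share the same set $S_{x,t}$, which omits some $a_i$. The loss on
$\Sigma_i$ then exceeds $\gamma$. The last assertion follows from this and
Statement~2.
\end{proof}

\section{Application: Invariant Sets And Path Planning}\label{sec:app}

For the two costs used in the applications of \cite{JP}, that paper gives only a
sufficient condition for optimality. Corollary~\ref{cor:JP} describes all solutions,
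provided $J^*$ is finite.

Invariant sets are computed from $J=\max_{0\le t\le T}g_t(x(t))$. Here $\phi_T=g_T$
and $\phi_t((x,u,y),z)=\max\{g_t(x),z\}$, so $\Phi_t(z)$ is the larger of $z$ and
$\max_{i<t}g_i(x(i))$. By Eqn.~\eqref{iff}, a feasible trajectory is optimal exactly
when $Q_t(x(t),u(t))\le V(x_0,0)$ for all $t<T$.

In path planning, $J$ is the first time a target set $S$ is visited, capped at $T$.
Take $\phi_T=T$, and let $\phi_t((x,u,y),z)$ equal $t$ if $x\in S$ and $z<\infty$, and
$z$ otherwise. These maps are natural. The map $\Phi_t$ is the identity up to the first
visit and is constant on $\R$ afterwards. So a feasible trajectory is optimal exactly
when its inputs attain the infimum in the GBE~\eqref{GBE} at all times before the first
visit.

\section{Conclusion}

A scalar Bellman equation does not require a separable cost. Every regular cost with
finite defect has one whose error is at most the sum of its ranking reversals, and no
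smaller multiple of that sum suffices for the approximation or for the greedy loss.
Without reversals the optimality conditions are exact, which leads to a corrected form
of the conjecture of Jones and Peet. For recursions storing exactly $k$ tails, the best
factor in Theorem~\ref{thm:k} has order between $\log k$ and $\log^2k$. We have not
determined its exact order.

\begin{thebibliography}{99}
\bibitem{bellman} R. Bellman. \emph{Dynamic Programming}. Princeton University Press,
1957.
\bibitem{bertsekas} D. P. Bertsekas. \emph{Abstract Dynamic Programming}. Athena
Scientific, 2nd edition, 2018.
\bibitem{CMM} R. L. Carraway, T. L. Morin and H. Moskowitz. Generalized dynamic
programming for stochastic combinatorial optimization. \emph{Oper. Res.}, 37(5), 1989.
\bibitem{CE} C. P. Chambers and F. Echenique. Decision theory and the ``almost implies
near'' phenomenon. arXiv:2502.07126, 2025.
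\bibitem{CL} V. Chv\'atal and L. Lov\'asz. Every directed graph has a semi-kernel. In
\emph{Hypergraph Seminar}, Lecture Notes in Math. 411, page 175, 1974.
\bibitem{debreu} G. Debreu. Representation of a preference ordering by a numerical
function. In \emph{Decision Processes}. Wiley, 1954.
\bibitem{denardo} E. V. Denardo. Contraction mappings in the theory underlying dynamic
programming. \emph{SIAM Review}, 9:165--177, 1967.
\bibitem{erdos} P. Erd\H{o}s. On a problem in graph theory. \emph{Math. Gazette},
47:220--223, 1963.
\bibitem{GW} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and
applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25:569--590,
2001.
\bibitem{GDC} H. G\'erard, M. De Lara and J.-P. Chancelier. Equivalence between time
consistency and nested formula. arXiv:1711.08633.
\bibitem{haskell} W. B. Haskell. History-dependent recursive preferences in Markov
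decision processes. arXiv:2607.16538, 2026.
\bibitem{JMW} Z. Jiang, K. Munagala and K. Wang. Approximately stable committee
selection. In \emph{Proc. STOC}, 2020.
\bibitem{JP} M. Jones and M. M. Peet. A generalization of Bellman's equation with
application to path planning, obstacle avoidance and invariant set estimation.
arXiv:2006.08175, 2020.
\bibitem{JP2} M. Jones and M. M. Peet. Extensions of the dynamic programming framework:
battery scheduling, demand charges, and renewable integration. arXiv:1812.00792, 2018.
\bibitem{KH} R. M. Karp and M. Held. Finite-state processes and dynamic programming.
\emph{SIAM J. Appl. Math.}, 15:693--718, 1967.
\bibitem{landau} H. G. Landau. On dominance relations and the structure of animal
societies III. \emph{Bull. Math. Biophys.}, 15:143--148, 1953.
\bibitem{mitten} L. G. Mitten. Composition principles for synthesis of optimal
multistage processes. \emph{Oper. Res.}, 12:610--619, 1964.
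\bibitem{rosas} F. E. Rosas, D. Hyland and D. Polani. Generalised Bellman recurrence
and three dualities in sequential decision-making. arXiv:2607.18077, 2026.
\bibitem{smith} D. R. Smith. Representation of discrete optimization problems by
discrete dynamic programs. Technical report, Naval Postgraduate School, 1980.
\end{thebibliography}

\end{document}
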